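\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\nb}[1]{\mathcal{N}_{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{On Markov Random Fields as Functions of\\ Gibbs Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Markov random field (MRF) with zero probabilities need not be a Gibbs field. We ask whether it is a coordinate-wise function of a Gibbs field on the same graph, subject to the two local entropy conditions that Geiger and Al-Bashabsheh introduced for lumpability and information preservation. For finite alphabets and finite connected graphs, we show that every MRF is such a function of a globally Markov field whose support is defined by edge constraints. It is such a function of a Gibbs field if and only if its log-probabilities lie in an explicit linear space, and this holds for all MRFs if and only if the graph is chordal. On every other connected graph, even the lumpability condition alone is unattainable for some MRFs, although it can always be met to any accuracy.
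\end{abstract}

\section{Introduction}

It has been known since the 1970s that a strictly positive distribution is a Markov random field (MRF) exactly when it is a Gibbs field, i.e., a product of clique potentials~\cite{HC}, and that this equivalence fails in the presence of zeros~\cite{Moussouris}. Factorization and the global, local, and pairwise Markov properties then become four different notions~\cite{Lauritzen}.

Geiger and Al-Bashabsheh~\cite{GA} studied functions $Y=(g_1(X_1),\dots,g_N(X_N))$ of a MRF $X$. Two of their conditions involve only a vertex $i$ and its neighbors $\nb{i}$, and neither requires positivity. Namely, $Y$ is a MRF on the same graph if
\begin{equation}\label{eq:lump}
 \forall i{:}\quad H(Y_i|Y_{\nb{i}})=H(Y_i|X_{\nb{i}}),
\end{equation}
and $Y$ retains all information in $X$ only if
\begin{equation}\label{eq:info}
 \forall i{:}\quad H(X_i|Y_i,X_{\nb{i}})=0,
\end{equation}
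see~\cite[Props.~2 and~4]{GA}. In this work, we read these conditions backwards. We fix $Y$ and look for a \emph{Gibbs} field $X$ that satisfies them. Put differently, we ask whether lumping accounts for all MRFs that fail to factorize.

The question has a meaning for simulation. Condition~\eqref{eq:lump} makes the Gibbs sampler of $Y$ an exact image of that of $X$, for every update order and every starting point in the support. If~\eqref{eq:info} holds as well, then the trajectory of $X$ can be recovered from its starting point and the trajectory of $Y$. Thus the two conditions together describe a covering map, and we are asking for a Hammersley--Clifford theorem that holds without positivity, up to a finite cover.

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:problem} states the problems, and Section~\ref{sec:related} reviews earlier work. In Section~\ref{sec:covers} we show that, on a connected graph, the three Markov properties coincide up to a cover, and we characterize the fields covered by Gibbs fields. Section~\ref{sec:lifts} drops~\eqref{eq:info} and shows that, with or without it, all MRFs are obtained exactly when the graph is chordal. Section~\ref{sec:approx} shows that all MRFs are obtained on every connected graph if~\eqref{eq:lump} may fail by an arbitrarily small amount. The proofs are collected in Section~\ref{sec:proofs}.

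\section{Notation and Preliminaries}\label{sec:notation}

Throughout, $\G=(\V,E)$ is a \emph{connected} undirected graph with $\V=\{1,\dots,N\}$, $N\ge2$. We write $i\nsim j$ if $i$ and $j$ are distinct and not adjacent. The set $\mathcal{C}$ of cliques includes the singletons. The graph is chordal if it has no induced cycle of length four or more.

A \emph{field} is a random vector $X=(X_i,\ i\in\V)$ with \emph{finite} alphabets $\mathcal{X}_i$. Its probability mass function (PMF) $p_X$ may have zeros, and its support is $S_X$. We write $X_A$ for a subvector and $X_{-i}:=X_{\V\setminus\{i\}}$. An \emph{$i$-line} of $X$ is a maximal subset of $S_X$ whose points agree outside $i$. The \emph{Gibbs update} at $i$ is the operator $T_if:=\Ex[f(X)|X_{-i}]$ on functions $f$ on $S_X$.

\begin{defin}
With respect to $\G$, a field $X$ is
\begin{itemize}
\item a \emph{Gibbs field} if $p_X(x)=\prod_{C\in\mathcal{C}}\psi_C(x_C)$ for all $x$ in the product alphabet, with potentials $\psi_C\ge0$;
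\item \emph{globally Markov} if $X_A$ and $X_B$ are independent given $X_D$ for every partition $\V=A\cup B\cup D$ without edges between $A$ and $B$;
\item a \emph{MRF} if $H(X_i|X_{-i})=H(X_i|X_{\nb{i}})$ for all $i$;
\item \emph{pairwise Markov} if $X_i$ and $X_j$ are independent given all other coordinates whenever $i\nsim j$;
\item \emph{commuting} if $T_iT_j=T_jT_i$ whenever $i\nsim j$.
\end{itemize}
\end{defin}

Thus ``MRF'' refers to the local Markov property, as in~\cite{GA}.

\begin{lem}[{\cite[Ch.~3]{Lauritzen}}]\label{lem:known}
Gibbs fields are globally Markov, globally Markov fields are MRFs, and MRFs are pairwise Markov. If $\G$ is chordal, then every globally Markov field is a Gibbs field.
\end{lem}

Pairwise Markov fields are commuting, since $T_iT_j$ and $T_jT_i$ then both equal the conditional expectation given $X_{\V\setminus\{i,j\}}$.

We say that $S_X$ is \emph{defined by edge constraints} if there are sets $Q_{ij}\subseteq\mathcal{X}_i\times\mathcal{X}_j$ such that $x\in S_X$ if and only if (iff) $(x_i,x_j)\in Q_{ij}$ for all $\{i,j\}\in E$.

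\section{Problem Statement and Motivating Examples}\label{sec:problem}

Let $g=(g_i,\ i\in\V)$ act coordinate-wise. Only distributions matter, so we write $Y=g(X)$ whenever $g(X)$ has PMF $p_Y$. Without further conditions, every $Y$ is a function of a Gibbs field: store all of $Y$ at every vertex and demand equality along edges. That field cannot change at any single vertex, and its existence says nothing about $Y$.

\begin{defin}
We call $X$ a \emph{lift} of $Y=g(X)$ if $H(Y_i|Y_{-i})=H(Y_i|X_{-i})$ for all $i$. A lift is a \emph{cover} if also $H(X_i|Y_i,X_{-i})=0$ for all $i$.
\end{defin}

If $X$ is a MRF, then, as in the proof of~\cite[Prop.~2]{GA},
\begin{equation}\label{eq:chain}
 H(Y_i|X_{\nb{i}})=H(Y_i|X_{-i})\le H(Y_i|Y_{-i})\le H(Y_i|Y_{\nb{i}}).
\end{equation}
Hence, when both fields are MRFs, $X$ is a lift iff~\eqref{eq:lump} holds, and a cover iff~\eqref{eq:lump} and~\eqref{eq:info} hold.

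Being a lift means that $Y_i$ and $X_{-i}$ are independent given $Y_{-i}$. This has two equivalent forms:
\begin{align}
 p_{Y_i|X_{-i}}(\cdot|x_{-i})&=p_{Y_i|Y_{-i}}(\cdot|g(x)_{-i}), && x\in S_X,\label{eq:forward}\\
 p_{X_{-i}|Y}(\cdot|y)&=p_{X_{-i}|Y_{-i}}(\cdot|y_{-i}), && y\in S_Y.\label{eq:backward}
\end{align}
By~\eqref{eq:forward}, $X$ is a cover iff $g$ maps each $i$-line of $X$ bijectively onto an $i$-line of $Y$ and preserves the ratios of probabilities on it.

\begin{problem}[Covers]\label{prob:cover}
Determine which fields are covered by a globally Markov field, and which by a Gibbs field, on $\G$.
\end{problem}

\begin{problem}[Lifts]\label{prob:lift}
Determine the graphs on which every MRF has a Gibbs lift.
\end{problem}

\begin{example}[A Cover That Preserves Information]\label{ex:path}
Let $B$ be a fair bit. On the path with five vertices, $Y=(B,B,0,B,B)$ is a MRF but is not globally Markov. It is covered by the Gibbs field $X=(B,B,B,B,B)$, since all lines of both fields are singletons. If the middle vertex is deleted, the remaining field is still a MRF, but it is not a function of any Gibbs field on the remaining graph. This is why we assume that $\G$ is connected.
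\end{example}

\begin{example}[Covers That Must Lose Information]\label{ex:ring}
Let $\G$ be the cycle of length $N\ge4$. Put $d_i(x):=x_i-x_{i+1}$ for $i<N$ and $d_N(x):=x_N-x_1+1$, so that $\sum_id_i=1$. Let $Y$ be uniform on the $2N$ points of $\Z_2^N$ at which exactly one $d_i$ is nonzero. For $N=4$ this is the example of Moussouris~\cite{Moussouris}. All four patterns occur on each edge, so $Y$ is not a Gibbs field.

Let $m=\lceil N/2\rceil$, and let $X$ be the Gibbs field that is uniform on the points of $\Z_{2m}^N$ with $d_i\in\{0,1\}$ for all $i$. The number of ones among the $d_i$ is at most $2m$ and is congruent to $1$ modulo $2m$, so it equals $1$. In both fields, an $i$-line has two points, differing by one at $i$, if the nonzero difference belongs to an edge at $i$. Otherwise it is a singleton. Thus $X$ covers $Y=X\bmod 2$, with $H(X|Y)=\log\lceil N/2\rceil$. We show in Section~\ref{proof:ring} that no Gibbs cover loses less.
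\end{example}

\section{Previous Work}\label{sec:related}

Earlier work on zeros asks whether a given PMF factorizes on its own alphabets. The Hammersley--Clifford theorem extends to supports with a safe symbol, to their folds and unfolds on bipartite graphs~\cite{Chandgotia}, and to binary fields supported on natural distributive lattices~\cite[Th.~6.1]{KS}. For arbitrary supports, Geiger, Meek, and Sturmfels showed that a PMF factorizes iff it satisfies certain binomial equations and its support is feasible, i.e., contains every configuration all of whose clique patterns occur in it~\cite[Th.~3.1]{GMS}. Our results show that passing to a cover removes the feasibility obstruction and weakens the equations, and they determine what remains. For shift-invariant fields on $\Z^d$, obstructions in the weights are described by Markov cocycles in~\cite{CM}.

Work on functions of MRFs~\cite{PH,LS,GA} starts from $X$ and studies $Y$. We are not aware of an earlier treatment of the reverse problem under~\eqref{eq:lump}. The interaction between lumpability and information preservation was proposed for further study in~\cite{GA}.

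Our construction borrows from other areas. Sets with one partition per vertex, and their description by cosets, are the chamber systems of Tits~\cite{Tits}. Completing partial moves to permutations while retaining commutation is the idea behind the canonical completion of Haglund and Wise~\cite{HW}. Finite groups with controlled coset intersections were used by Otto to cover hypergraphs~\cite{Otto}, and finite groups whose relations survive the deletion of generators are central in~\cite{ABO}. The closest analogue of our problem is Zielonka's theorem, by which a finite automaton with commuting actions can be implemented by finite local processes~\cite{Zielonka}. That theorem concerns the states reachable from an initial state. We must control \emph{every} solution of the local constraints, as well as the probabilities.

\section{Covers of MRFs}\label{sec:covers}

We begin with the first half of Problem~\ref{prob:cover}.

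\begin{prop}\label{prop:global}
A field $Y$ has a globally Markov cover iff it is commuting. The cover can be chosen with a support defined by edge constraints.
\end{prop}

In particular, every pairwise Markov field has such a cover. With~\eqref{eq:chain} we obtain a converse to the lumpability condition of~\cite{GA}.

\begin{cor}
A field $Y$ is a MRF iff $Y=g(X)$ for a globally Markov field $X$ such that~\eqref{eq:lump} and~\eqref{eq:info} hold.
\end{cor}

The support of this cover is that of a Gibbs field, so only the weights can prevent factorization. To describe the obstruction, let $S$ be a support. Call a function on $S$ a \emph{weak potential on} $A\subseteq\V$ if it is constant on every $j$-line with $j\notin A$. Let $\W(S)$ be the linear span of the real weak potentials on cliques. Every function of $y_A$ is a weak potential on $A$. The converse holds for full support. In general, however, a weak potential may distinguish two points with the same $y_A$ if they cannot be joined within $S$ by single-site changes outside $A$.

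\begin{prop}\label{prop:Gibbs}
A field $Y$ has a Gibbs cover iff it is commuting and $\log p_Y\in\W(S_Y)$.
\end{prop}

Although the alphabets of the cover are not bounded in advance, this criterion is a finite problem of linear algebra on $S_Y$.

\begin{cor}\label{cor:limit}
Every pairwise Markov field that is uniform on its support has a Gibbs cover. So does every limit of Gibbs fields with fixed alphabets.
\end{cor}

\section{Gibbs Lifts and Chordal Graphs}\label{sec:lifts}

A lift may split a point of a line into many points, so lifts are more flexible than covers. For generic weights, this flexibility does not help.

\begin{prop}\label{prop:generic}
Let $p_Y\propto t_1^{f_1}\cdots t_r^{f_r}$ on $S_Y$, where $f_1,\dots,f_r$ are integer-valued functions and $t_1,\dots,t_r>0$ are algebraically independent over $\mathbb{Q}$. If $Y$ has a Gibbs lift, then $f_1,\dots,f_r\in\W(S_Y)$.
\end{prop}

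Let $S$ be the support of some MRF. The MRFs with support $S$ are those with $p\propto e^f$, where $f$ ranges over a linear space given by integer equations, namely the vanishing of certain log cross-ratios. Choose an integer basis and write $f=\sum_m\theta_mf_m$. For Lebesgue-almost all $\theta$, the numbers $e^{\theta_m}$ are algebraically independent. Propositions~\ref{prop:Gibbs} and~\ref{prop:generic} thus give the following dichotomy.

\begin{cor}
Either every MRF with support $S$ has a Gibbs cover, or almost none has a Gibbs lift.
\end{cor}

The next result determines on which graphs the second case occurs, and solves Problem~\ref{prob:lift}.

\begin{prop}\label{prop:chordal}
If $\G$ is chordal, then every commuting field, and hence every MRF, has a Gibbs cover.

If $\G$ is not chordal, then there are a support $S$ and a function $f{:}\ S\to\{0,1\}$ such that the field with PMF proportional to $t^f$ on $S$
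\begin{itemize}
\item is globally Markov for every $t>0$,
\item has no Gibbs cover if $t\ne1$, and
\item has no Gibbs lift if $t$ is transcendental.
\end{itemize}
\end{prop}

The last item cannot in general be extended to all $t\neq1$.

\begin{prop}\label{prop:rational}
On the cycle of length four, every MRF with rational probabilities has a Gibbs lift.
\end{prop}

On this graph, the field of Proposition~\ref{prop:chordal} therefore has a Gibbs lift for every rational $t$ and for no transcendental $t$. Consequently, no finite Boolean combination of polynomial equations and inequalities in $p_Y$ characterizes the existence of a Gibbs lift.

\section{Approximate Gibbs Covers}\label{sec:approx}

The obstruction on non-chordal graphs disappears if~\eqref{eq:lump} is relaxed by any positive amount. This characterizes MRFs in terms of Gibbs fields on every connected graph and for every support.

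\begin{prop}\label{prop:approx}
A field $Y$ is a MRF iff, for every $\varepsilon>0$, there is a Gibbs field $X$ with $Y=g(X)$ such that~\eqref{eq:info} holds and
\begin{equation}\label{eq:eps}
 \forall i{:}\quad H(Y_i|Y_{\nb{i}})-H(Y_i|X_{\nb{i}})\le\varepsilon.
\end{equation}
The field $X$ needs only singleton potentials and $\{0,1\}$-valued edge potentials.
\end{prop}

Note that $p_Y$ is reproduced exactly for each $\varepsilon$.

Two questions remain open. We do not know whether Proposition~\ref{prop:rational} holds on every connected graph. Moreover, our covers have very large alphabets, and we have not determined the least possible loss $H(X|Y)$ beyond Examples~\ref{ex:path} and~\ref{ex:ring}.

\section{Proofs}\label{sec:proofs}

\subsection{A Covering Lemma}

All our constructions use one lemma, which we state for an abstract version of a support.

\begin{defin}
A \emph{system} is a finite nonempty set $\Omega$ with, for each $i\in\V$, a partition into \emph{$i$-lines} and a labeling $\lambda_i{:}\ \Omega\to\Lambda_i$ by a finite set, such that the following two conditions hold.

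(S1) On each $i$-line, $\lambda_i$ is injective and every $\lambda_j$, $j\ne i$, is constant. We write $L_i(\omega)$ for the set of values of $\lambda_i$ on the $i$-line through $\omega$, and $\omega^{i,a}$ for the point of this line with label $a\in L_i(\omega)$.

(S2) If $i\nsim j$, $a\in L_i(\omega)$, and $b\in L_j(\omega)$, then $L_j(\omega^{i,a})=L_j(\omega)$ and $(\omega^{i,a})^{j,b}=(\omega^{j,b})^{i,a}$.

We call $\omega\mapsto\omega^{i,a}$ an \emph{$i$-move}. A real function $f$ on $\Omega$ is \emph{additive} if, in the situation of (S2),
\begin{equation}\label{eq:additive}
 f(\omega)+f\big((\omega^{i,a})^{j,b}\big)=f(\omega^{i,a})+f(\omega^{j,b}).
\end{equation}
Weak potentials are defined as before.
\end{defin}

\begin{lem}\label{lem:cover}
For every system $\Omega$ there are finite alphabets, a set $\Sigma\subseteq\prod_i\mathcal{X}_i$, and a map $\pi{:}\ \Sigma\to\Omega$ whose fibers all have the same size $\kappa\ge1$, such that:
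\begin{enumerate}
\item[(a)] $\Sigma$ is defined by edge constraints.
\item[(b)] $\pi$ maps each $i$-line of $\Sigma$ bijectively onto an $i$-line of $\Omega$.
\item[(c)] If $f$ is a weak potential on $A\ne\emptyset$, then $f(\pi(x))$ is a function of $x_A$.
\item[(d)] If $q$ is a positive PMF on $\Omega$ and $\log q$ is additive, then the field with PMF $q(\pi(x))/\kappa$ on $\Sigma$ is globally Markov.
\end{enumerate}
\end{lem}

The main difficulty is to exclude unwanted solutions of the edge constraints. The next lemma does this. In it, $\G$ may be disconnected or consist of a single vertex.

\begin{lem}\label{lem:cosets}
Let a group $\Gamma$ be generated by subgroups $K_i$, $i\in\V$, where $K_i$ and $K_j$ commute elementwise if $i\nsim j$. Let $\Gamma_A$ be the subgroup generated by the $K_i$ with $i\in A$. Suppose that, for each $A\subseteq\V$, an endomorphism $\rho_A$ of $\Gamma$ is the identity on $K_i$ for $i\in A$ and is trivial on $K_i$ for $i\notin A$. Then
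\begin{equation}\label{eq:intersect}
 \Gamma_A\cap\Gamma_B=\Gamma_{A\cap B}.
\end{equation}
Moreover, let $R_i$ be a left coset of $\Gamma_{\V\setminus\{i\}}$ for each $i$. If $R_i\cap R_j\neq\emptyset$ for all $\{i,j\}\in E$, then $\bigcap_iR_i$ has exactly one element.
\end{lem}

\begin{IEEEproof}
If $\gamma\in\Gamma_A\cap\Gamma_B$, then $\gamma=\rho_A(\gamma)\in\rho_A(\Gamma_B)=\Gamma_{A\cap B}$. This gives~\eqref{eq:intersect}, and hence $\bigcap_iR_i$ has at most one element. We prove existence by induction on $N$. The case $N=1$ is trivial.

If $\G$ is disconnected, split $\V$ into nonempty sets $A$ and $B$ without edges between them. Then $\Gamma=\Gamma_A\times\Gamma_B$. For $i\in A$ we have $R_i=R_i'\times\Gamma_B$ with a left coset $R_i'$ of $\Gamma_{A\setminus\{i\}}$ in $\Gamma_A$, and symmetrically for $i\in B$. The induction hypothesis applies to both factors.

Now let $\G$ be connected. We claim that, for every vertex $k$, those $R_i$ that meet $R_k$ have a common element. Put $U:=\V\setminus\{k\}$. After translating all cosets on the left, $R_k=\Gamma_U$. For $i\in U$, the set $\rho_U(R_i)$ is a left coset of $\Gamma_{U\setminus\{i\}}$ in $\Gamma_U$, and these sets intersect along edges. By induction they have a common element $\gamma\in\Gamma_U$. If $R_i$ meets $R_k$ in a point $\delta$, then $\rho_U(\delta)=\delta$, and so
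\[
 \gamma\in\rho_U(R_i)=\delta\,\Gamma_{U\setminus\{i\}}\subseteq R_i.
\]
This proves the claim.

By the claim, the relation ``$R_i$ meets $R_j$'' is transitive. It contains the edges of a connected graph, so it holds for all pairs. Applying the claim once more completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cover}]
\emph{Moves as permutations.} Let $M\ge2$ be divisible by all positive integers up to $\max_i|\Lambda_i|$. Put $K_i:=\Z_M^{\Lambda_i}$, with unit vectors $e_a$. For every nonempty $L\subseteq\Lambda_i$, fix a bijection $r_L{:}\ L\to\Z_{|L|}$. Let $h_L{:}\ K_i\to\Z_{|L|}$ be the homomorphism that sends $e_a$ to $r_L(a)$ if $a\in L$, and to $0$ otherwise.

Identify each $i$-line having label set $L$ with $\Z_{|L|}$ via $r_L\circ\lambda_i$, and let $k\in K_i$ act on it by adding $h_L(k)$. This defines an action $\omega\mapsto\omega k$ of $K_i$ on $\Omega$ by $i$-moves, with
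\begin{equation}\label{eq:move}
 \omega\,(e_a-e_{\lambda_i(\omega)})=\omega^{i,a},\qquad a\in L_i(\omega).
\end{equation}
The label $\lambda_i(\omega k)$ depends only on $k$, $\lambda_i(\omega)$, and $L_i(\omega)$. By (S1) and (S2), the actions of $K_i$ and $K_j$ therefore commute if $i\nsim j$.

\emph{The group.} Let $\tilde\Omega:=\Omega\times\prod_iK_i$. An element $k\in K_i$ acts on $(\omega,z)\in\tilde\Omega$ by replacing $\omega$ with $\omega k$ and $z_i$ with $z_i+k$. These actions are faithful and still commute for $i\nsim j$. Let $P$ be the group of permutations of $\tilde\Omega$, acting on the right. Embed $K_i$ in $\prod_{B\subseteq\V}P$ by letting coordinate $B$ of $k$ be the permutation just described if $i\in B$, and the identity otherwise. Let $\Gamma$ be the finite group generated by these copies. The maps
\[
 \rho_A\big((\gamma_B)_{B\subseteq\V}\big):=(\gamma_{A\cap B})_{B\subseteq\V}
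\]
show that $\Gamma$ satisfies the hypotheses of Lemma~\ref{lem:cosets}. Through its coordinate $B=\V$, the group acts on $\tilde\Omega$, and hence on $\Omega$.

\emph{The set $\Sigma$.} Encode a pair $(s,\gamma)\in\tilde\Omega\times\Gamma$ by the configuration
\[
 x_i:=(s,\ \gamma\,\Gamma_{\V\setminus\{i\}}),\qquad i\in\V.
\]
Since $\G$ is connected, Lemma~\ref{lem:cosets} shows that this is a bijection onto the configurations in which adjacent vertices have the same $s$ and intersecting cosets.

Let $\Sigma$ consist of the pairs for which $s\gamma=(\omega,z)$ satisfies
\begin{equation}\label{eq:match}
 z_i=e_{\lambda_i(\omega)}
\end{equation}
for all $i$, and put $\pi(s,\gamma):=\omega$. The subgroup $\Gamma_{\V\setminus\{i\}}$ changes neither $z_i$ nor $\lambda_i$. Hence~\eqref{eq:match} is a condition on $x_i$ alone, and we may delete the symbols that violate it from the alphabet. This proves (a). For given $\omega$ and $\gamma$, exactly one $s$ has $(s,\gamma)\in\pi^{-1}(\omega)$. Thus all fibers have size $\kappa=|\Gamma|$.

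\emph{Lines and weak potentials.} By~\eqref{eq:intersect}, the pairs that agree with $(s,\gamma)$ on a nonempty set $A$ are
\begin{equation}\label{eq:agree}
 (s,\gamma\delta),\qquad\delta\in\Gamma_{\V\setminus A}.
\end{equation}
Such a $\delta$ acts on $\Omega$ by a sequence of $j$-moves with $j\notin A$, which proves (c).

Next take $A=\V\setminus\{i\}$ and $(s,\gamma)\in\pi^{-1}(\omega)$. The $i$-line of $\Sigma$ through this point consists of the pairs $(s,\gamma k)$ with $k\in K_i$ and $e_{\lambda_i(\omega)}+k=e_{\lambda_i(\omega k)}$. Every such $k$ equals $e_a-e_{\lambda_i(\omega)}$ for some $a\in L_i(\omega)$. Conversely, by~\eqref{eq:move}, every $a\in L_i(\omega)$ gives such a $k$, and the resulting point has image $\omega^{i,a}$. This proves (b).

\emph{The global Markov property.} Let $\V=A\cup B\cup D$ be a partition without edges between the nonempty sets $A$ and $B$. Then $D\ne\emptyset$. Fix $(s,\gamma)\in\pi^{-1}(\omega)$, and consider the points of $\Sigma$ that agree with it on $D$. By (a), they form a product set in $(x_A,x_B)$. By~\eqref{eq:agree}, each has the form $(s,\gamma\alpha\beta)$ with $\alpha\in\Gamma_A$ and $\beta\in\Gamma_B$. Its subvector $x_A$ determines the coset $\alpha\beta\,\Gamma_{\V\setminus A}$, whose image under $\rho_A$ is $\{\alpha\}$. Thus $\alpha$ is a function of $x_A$, and likewise $\beta$ is a function of $x_B$.

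Write $\alpha$ and $\beta$ as words in the subgroups $K_i$ with $i\in A$ and $i\in B$, respectively. Summing~\eqref{eq:additive} over the grid formed by their prefixes gives
\[
 q(\omega\alpha\beta)=q(\omega\alpha)\,q(\omega\beta)/q(\omega).
\]
Hence the conditional PMF of $(X_A,X_B)$ given $X_D$ is a product. This proves (d).
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:global}}

If $X$ is a lift of $Y$, then~\eqref{eq:forward} gives $T_i(f\circ g)=(T_if)\circ g$ for every function $f$ on $S_Y$, where the two updates belong to $X$ and $Y$, respectively. Since $g(S_X)=S_Y$, the field $Y$ is commuting whenever $X$ is. This proves necessity.

Conversely, let $Y$ be commuting. Take $\Omega=S_Y$ with its lines and with $\lambda_i(y)=y_i$, so that (S1) holds. Let $i\nsim j$, and let $f$ be the indicator of $y_i=a$. Then $T_jT_if=T_iT_jf=T_if$, so $p_{Y_i|Y_{-i}}(a|y_{-i})$ is constant on $j$-lines. Therefore a $j$-move changes neither $L_i(y)$ nor the ratios $p_Y(y^{i,a})/p_Y(y)$. As points of $S_Y$ are determined by their labels, (S2) holds and $\log p_Y$ is additive.

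Apply Lemma~\ref{lem:cover}, and let
\begin{equation}\label{eq:pX}
 p_X(x):=p_Y(\pi(x))/\kappa,\qquad x\in\Sigma.
\end{equation}
By (c), the $i$-th coordinate of $\pi(x)$ is a function $g_i(x_i)$, so $Y=g(X)$. By (b) and~\eqref{eq:pX}, $X$ is a cover. Parts (a) and (d) give the remaining claims.\qed

\subsection{Proof of Proposition~\ref{prop:Gibbs} and Corollary~\ref{cor:limit}}

Let $Y$ be commuting, and let $\log p_Y=\sum_Cf_C$ with weak potentials $f_C$ on cliques. Consider the cover~\eqref{eq:pX}. By Lemma~\ref{lem:cover}(c), each $f_C(\pi(x))$ is a function of $x_C$. By (a), the indicator of $\Sigma$ is a product of edge potentials. Hence $X$ is a Gibbs field.

Conversely, let $X$ be a Gibbs cover. Then $Y$ is commuting by Proposition~\ref{prop:global}. For $x\in S_X$ and $y=g(x)$, we have $\log p_Y(y)=\log p_X(x)-\log p_{X|Y}(x|y)$. Averaging over $x$ given $Y=y$ yields
\[
 \log p_Y(y)=\sum_{C\in\mathcal{C}}\Ex[\log\psi_C(X_C)|Y=y]+H(X|Y=y).
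\]
By~\eqref{eq:backward}, the term for $C$ is a weak potential on $C$. For every $i$, the variable $X_i$ is a function of $(Y_i,X_{-i})$, so the last term equals $H(X_{-i}|Y=y)$. By~\eqref{eq:backward} again, it is constant on $i$-lines for every $i$, and is thus a weak potential on any clique. Hence $\log p_Y\in\W(S_Y)$.

The first claim of the corollary holds because constants lie in $\W(S_Y)$. For the second, let Gibbs PMFs $p_n$ converge to $p_Y$. Conditional independence is given by polynomial equations, so $Y$ is pairwise Markov. For large $n$, the restriction of $\log p_n$ to $S_Y$ is finite and lies in the closed subspace $\W(S_Y)$. So does its limit $\log p_Y$.\qed

\subsection{Proof of Proposition~\ref{prop:generic}}

Let $X$ be a Gibbs lift. Let $F\subseteq\mathbb{R}$ be the extension of $\mathbb{Q}$ generated by $t_1,\dots,t_r$ and the values of the potentials of $X$. Complete $t_1,\dots,t_r$ to a transcendence basis of $F$, and fix $m$. In characteristic zero, derivations extend to algebraic extensions~\cite[Ch.~VIII, \S5]{Lang}. Hence there is a derivation $\partial{:}\ F\to F$ with $\partial t_m=t_m$ and $\partial t_l=0$ for $l\ne m$.

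For $u\ne0$ put $\Delta(u):=\partial u/u$, so that $\Delta(uv)=\Delta(u)+\Delta(v)$. For $y\in S_Y$, additivity of $\partial$ gives
\begin{align*}
 \Delta(p_Y(y))&=\sum_{x\in S_X{:}\ g(x)=y}\frac{p_X(x)}{p_Y(y)}\,\Delta(p_X(x))\\
 &=\sum_{C\in\mathcal{C}}\Ex\big[\Delta(\psi_C(X_C))\,\big|\,Y=y\big].
\end{align*}
By~\eqref{eq:backward}, the right-hand side lies in $\W(S_Y)$. The left-hand side equals $f_m(y)-\Delta(Z)$, where $Z\in F$ is the normalizing constant of $p_Y$. Thus $f_m\in\W(S_Y)$.\qed

\subsection{Proof of Proposition~\ref{prop:chordal}}

If $\G$ is chordal, the cover of Proposition~\ref{prop:global} is a Gibbs field by Lemma~\ref{lem:known}.

Otherwise, $\G$ has an induced cycle $v_0,v_1,\dots,v_k,w$ with $k\ge2$. We assign to each vertex $i$ an involution $\sigma_i$ of the words $u\in\{0,1\}^k$:
\begin{itemize}
\item $v_0$ flips $u_1$, and $v_k$ flips $u_k$;
\item $v_m$ swaps $u_m$ and $u_{m+1}$, for $0<m<k$;
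\item $w$ exchanges the two constant words and fixes all others;
\item every vertex off the cycle acts as the identity.
\end{itemize}
These involutions have two properties.

First, if $i\nsim j$, then either $\sigma_i$ and $\sigma_j$ involve disjoint sets of coordinates, or no word is moved by both. The former holds for two vertices among $v_0,\dots,v_k$, and the latter in all other cases.

Second, for every clique $C$, the $\sigma_i$ with $i\notin C$ generate a transitive group. Indeed, $C$ meets the cycle within a single edge. If this edge is $\{w,v_0\}$ or $\{v_k,w\}$, then all swaps and one flip remain, which suffices. If it is $\{v_{m-1},v_m\}$, then the remaining flips and swaps can change all coordinates other than $u_m$ arbitrarily. Every word can thus be made constant, and $\sigma_w$ joins the two constant words.

Let $\Omega:=\{0,1\}^k\times\{0,1\}^{\V}$ and $\lambda_i(u,z):=z_i$. If $\sigma_iu=u$, the $i$-line through $(u,z)$ is a singleton. Otherwise it has one further point, obtained by applying $\sigma_i$ to $u$ and flipping $z_i$. By the first property, $\Omega$ is a system and $(u,z)\mapsto u_1$ is additive.

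Apply Lemma~\ref{lem:cover} and put $S:=\Sigma$. Let $u(y)$ be the word in $\pi(y)$, and let $f(y):=u_1(y)$. By (d), the PMF proportional to $t^f$ on $S$ is globally Markov.

For a real function $\phi$ on $S$, let $\bar\phi(u)$ be its unweighted average over $\{y{:}\ u(y)=u\}$. If $\sigma_iu\ne u$, then by (b) the $i$-lines form a perfect matching between the points over $u$ and those over $\sigma_iu$. So if $\phi$ is a weak potential on a clique $C$, then $\bar\phi$ is invariant under all $\sigma_i$ with $i\notin C$. By the second property, $\bar\phi$ is constant. By linearity, $\bar\phi$ is constant for every $\phi\in\W(S)$. Since $\bar f(u)=u_1$ is not constant, $f\notin\W(S)$. Propositions~\ref{prop:Gibbs} and~\ref{prop:generic} complete the proof.\qed

\subsection{Proof of Proposition~\ref{prop:rational}}

Number the vertices along the cycle. Let $n$ be a common denominator of all marginal and conditional probabilities of $Y$. Form a set $\Omega_0$ containing $n^2p_Y(y)$ points over each $y\in S_Y$. For fixed $(y_2,y_4)$ of positive probability,
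\[
 n^2p_Y(y)=n\,p(y_1,y_2,y_4)\cdot n\,p(y_3|y_2,y_4),
\]
and both factors are integers. The points over $(y_2,y_4)$ can therefore be arranged in a rectangle with coordinates $r_1,r_3\in\{1,\dots,n\}$, such that $y_1$ is a function of $r_1$ and $y_3$ is a function of $r_3$, with the two factors as multiplicities. Let $1$-moves change $r_1$ and $3$-moves change $r_3$ within this rectangle. Define $r_2$, $r_4$, and the $2$- and $4$-moves in the same way, by a separate arrangement of $\Omega_0$. An $i$-move keeps $y_{-i}$ fixed, and the fraction of an $i$-line with $y_i=a$ is $p(a|y_{\nb{i}})$.

To obtain labels, put $\Omega:=\Omega_0\times\Z_n^4$ and $\lambda_i(\omega,z):=z_i$, and let an $i$-move add the change of $r_i$ to $z_i$. This is a system. Apply Lemma~\ref{lem:cover}, and let $X$ be uniform on $\Sigma$. By (a), $X$ is a Gibbs field. By (c), $y_i$ is a function $g_i(x_i)$, and $g(X)$ has PMF $p_Y$. By (b) and the fractions above,~\eqref{eq:forward} holds.\qed

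\subsection{Proof of Proposition~\ref{prop:approx}}

If such fields exist, then~\eqref{eq:chain} and~\eqref{eq:eps} give $H(Y_i|Y_{\nb{i}})-H(Y_i|Y_{-i})\le\varepsilon$ for every $\varepsilon$. Hence $Y$ is a MRF.

Conversely, let $Y$ be a MRF. We equip each vertex with bounded counters that record its own contribution to the changes of $\log p_Y$. Let $J$ be the set of triples $(i,y_{\nb{i}},y_i)$ with $i\in\V$ and $y\in S_Y$, and let $\delta_i(y)\in\Z^J$ be the unit vector of this triple. For $n\ge3$, put
\[
 \Omega:=S_Y\times\{1,\dots,n\}^J,\qquad\lambda_i(y,m):=y_i.
\]
Two points $(y,m)$ and $(y',m')$ lie on the same $i$-line iff
\[
 y_{-i}=y'_{-i}\quad\text{and}\quad m-\delta_i(y)=m'-\delta_i(y').
\]
Then (S1) holds. An $i$-move changes only $y_i$ and the counters with first index $i$. Since $Y$ is a MRF, its availability and its effect depend only on these variables and on $y_{\nb{i}}$. A $j$-move with $j\nsim i$ changes none of them, so (S2) holds.

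Define
\[
 \phi_i(m):=\sum_{(c,a){:}\ (i,c,a)\in J}m(i,c,a)\log p_{Y_i|Y_{\nb{i}}}(a|c).
\]
This is a weak potential on $\{i\}$, and an $i$-move changes it by the same amount as it changes $\log p_Y(y)$. Hence $\log p_Y(y)-\sum_i\phi_i(m)$ is constant on all lines. For the PMF $q(y,m):=p_Y(y)\,n^{-|J|}$, it follows that $\log q$ is a sum of weak potentials on singletons.

Apply Lemma~\ref{lem:cover}, and put $p_X:=(q\circ\pi)/\kappa$. By (a) and (c), $X$ is a Gibbs field of the stated form and $Y=g(X)$. By (b), $g_i$ is injective on $i$-lines, so~\eqref{eq:info} holds.

With probability at least $1-2|J|/n$, all counters of $\pi(X)$ lie in $\{2,\dots,n-1\}$. In this event, the $i$-line through $\pi(X)$ projects bijectively onto the $i$-line through $Y$. The conditional PMF of $Y_i$ given $X_{-i}$ then equals its conditional PMF given $Y_{\nb{i}}$. Outside this event, the entropies of these two PMFs differ by at most $\log|\mathcal{Y}_i|$. The left-hand side of~\eqref{eq:eps} is therefore at most $(2|J|/n)\log|\mathcal{Y}_i|$, which is below $\varepsilon$ for large $n$.\qed

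\subsection{Proof of the Bound in Example~\ref{ex:ring}}\label{proof:ring}

The vectors $h\in\Z^N$ with all $d_i(h)\in\{0,1\}$ form a doubly infinite path, along which the coordinates are increased by one in cyclic order. Modulo $2$, this path runs through $S_Y$ with period $2N$.

Let $X$ be a Gibbs cover of $Y$, and fix a point of $S_X$. Each step in $S_Y$ lifts uniquely, in either direction. We thus obtain a path $x(h)$ in $S_X$ through the chosen point, with $g(x(h))=h\bmod2$. It has least period $2Nm$ for some $m\ge1$, and $p_X$ is constant on it. It visits $m$ distinct points over each $y$, so the chosen point has conditional probability at most $1/m$ given its image.

The coordinate $x_i(h)$ changes only when $h_i$ does. Hence $x_i(h)=\xi_i(h_i)$ for a function $\xi_i$ on $\Z_{2m}$. Suppose that $2m<N$. Then some $h\in\Z_{2m}^N$ has $2m+1$ differences $d_i$ equal to one and all others equal to zero. Every edge pattern of the configuration $(\xi_i(h_i),\ i\in\V)$ occurs on our path. Since $X$ is a Gibbs field on the cycle, this configuration has positive probability. But its image has $2m+1\ge3$ nonzero differences and lies outside $S_Y$, a contradiction.

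Therefore $m\ge\lceil N/2\rceil$ for every chosen point, and $H(X|Y)\ge\log\lceil N/2\rceil$.\qed

\end{document}
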